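# Exact Frontiers and an Information-Computation Gap for Statistical Unlearning of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional unlearning seeks a small set of samples whose removal moves a model away from an unwanted domain and keeps it near a desired one. Pandey and Kulkarni observed that two removal algorithms fall short of the feasible region for shifted Gaussians, and called this an information-computation gap. It remained open whether computation is the obstacle. We show that in high dimension it is, for every stable rule, and we determine the loss exactly. With $n$ unwanted samples in dimension $d$, we first find the finite-sample removal-preservation frontier and the deletion budget needed to reach it. We then find the frontier of stable removal rules, a class that contains both earlier algorithms and low-degree algorithms. It is displaced by $d^2/(8N^2\log(n/d))$ in the squared levels, where $N$ is the size of the edited data, and a polynomial-time stable rule attains it. As a consequence, exhaustive search matches the guarantee of full removal by deleting a fixed fraction of the unwanted domain, up to dimension $n/\log n$. Stable rules can do so only up to dimension $(n\log n)^{2/3}$. Beyond that, they must delete almost the whole domain.

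## 1 Introduction and motivation

Removing a whole domain from a trained model is expensive, because the cost of most unlearning methods grows with the forget set. Allouah, Guerraoui and Koyejo [1] therefore asked how few samples need to be removed. Pandey and Kulkarni [2] recast the question through hypothesis testing. For Gaussian populations at distance $\Delta$, they showed that a removal level $\alpha$ and a preservation level $\varepsilon$ are jointly feasible exactly when $\alpha\le\Delta+\varepsilon$. Their guarantees for random and distance-based removal lie strictly inside this region.

Three things could cause such a shortfall. The populations are unknown, the deletion budget is limited, and a good forget set may be hard to find. Only the third is computational, and an analysis of particular algorithms cannot separate it from the other two. We ask: *can a small forget set that is as good as full removal exist, and yet be out of reach of algorithms?*

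### 1.1 Summary of our contributions

**Finite-sample frontier:** We find the best pairs $(\alpha,\varepsilon)$ available to any estimator, up to the order of the sampling fluctuations (Proposition 1). Full removal is one end of this curve.

**Feasible region of removal rules:** We find the sharp deletion budget for each point of the curve. Partial removal reaches the curve if $d\ll n/\log n$ and cannot if $d\gg n/\log n$ (Theorem 2).

**Exact algorithmic frontier:** We give a stable polynomial-time rule (Theorem 3) and prove that no stable rule improves on it, even in the leading constant (Theorem 4).

**Information-computation gap:** The two frontiers separate at $d\asymp(n\log n)^{2/3}$ for the guarantee of full removal, and at $d\asymp n^{3/4}\sqrt{\log n}$ along the rest of the curve (Corollary 5).

### 1.2 Comparison with previous work

**Distributional unlearning.** The finite-sample results of [1, 2] concern random and distance-based removal. Mohanty et al. [3] study density-ratio thresholding at the population level and bound the effect of an estimated score. None of these works proves a barrier for a class of algorithms.

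**Vector balancing.** Our reduction leads to the problem of making a subset sum of Gaussian vectors short. For the Euclidean norm, Bogdanov et al. [4] give an online algorithm with error $O(d)$ and an overlap gap at errors $o(d/\sqrt{\log(n/d)})$. They build on the algorithm of [5] and the perceptron barrier of [6]. A matrix version is studied in [7]. For $d$ proportional to $n$, Huang, Sellke and Sun [8] characterize what Lipschitz algorithms achieve in perceptron models. Thus the order $d/\sqrt{\log(n/d)}$ is familiar. We obtain an explicit constant, at polynomial aspect ratios, assuming only that replacing one sample rarely changes many decisions.

**Borrowed ideas.** Our barrier follows a strategy of Sellke [9] for spherical spin glasses: descend to an approximate critical point, where only boundedly many directions remain free. We develop a discrete, sparse version and finish by counting. The positive correlation step is due to Huang and Sellke [10], and the doubled sample is the device of [11]. Correcting a residual in stages goes back to Kim and Roche [12]. Our existence proof combines a second moment computation, as in [13], with concentration, as in [14]. The precision $\sqrt d/n$ behind the exponent $2/3$ also governs Gaussian sample amplification [15].

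## 2 Unlearning a distribution from samples: the framework

**Problem statement.** We use the finite-sample model of [2], with unit variance. We observe $x_1,\dots,x_n$ IID from $p_1=N(\mu_1,I_d)$ and, independently, $n_2$ samples from $q_1=N(\nu_1,I_d)$. The means are unknown and lie in $\Theta=\{\|\mu_1-\nu_1\|=\Delta\}$, with $\Delta>0$ fixed. The sample means are $\hat\mu_1$ and $\hat\nu_1$.

A *removal rule*, possibly randomized, deletes $n_r$ unwanted samples and keeps a set $S\subseteq[n]$ of size $k=n-n_r$. The edited distribution is the maximum likelihood fit $p=N(\mu,I_d)$, where
$$\mu=\frac1N\Big(n_2\hat\nu_1+\sum_{i\in S}x_i\Big),\qquad N=n_2+k .$$
Let $T$ denote the trade-off function, and take the baselines $f_d=T(N(0,1),N(\alpha,1))$ and $f_c=T(N(0,1),N(\varepsilon,1))$. By [2], the conditions $T(p,p_1)\le f_d$ and $T(p,q_1)\ge f_c$ of $(f_d,f_c)$ unlearning are equivalent to
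$$\|\mu-\mu_1\|\ge\alpha\quad\text{(removal)},\qquad \|\mu-\nu_1\|\le\varepsilon\quad\text{(preservation)}.$$

**Asymptotic regime.** Throughout, $n\to\infty$ with
$$n_2/n\to\beta\in(0,\infty),\qquad k/n\to\kappa\in[0,1],\qquad n^{0.6}\le d=o(n),\qquad L:=\log(n/d).$$
All our thresholds lie inside this range of $d$. We write $a\ll b$ for $a/b\to0$, and "whp" for probability tending to one.

### 2.1 Removal and preservation levels in finite samples

Fix $t\ge0$, and put $D=\hat\mu_1-\hat\nu_1$ and $m_t=\hat\nu_1-tD$. Full removal outputs $m_0$. Define
$$v_t=\frac{(1+t)^2}{n_2}+\frac{t^2}{n},\qquad \alpha_t^2=(1+t)^2\Delta^2+dv_t,\qquad \varepsilon_t^2=t^2\Delta^2+dv_t,\qquad s_n=\frac{\varepsilon_t}{\sqrt n}.$$
The squared distances from $m_t$ to $\mu_1$ and $\nu_1$ have means $\alpha_t^2$ and $\varepsilon_t^2$. Their fluctuations are of order $n^{-1/2}$ and $s_n$. We compare guarantees at this precision.

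**Definition 1 (Excess).** For a sequence $\lambda=\lambda_n$, let $\mathcal E(\lambda,\eta,C)$ be the event
$$\|\mu-\mu_1\|^2\ge\alpha_t^2+\lambda-\eta|\lambda|-Cn^{-1/2},\qquad \|\mu-\nu_1\|^2\le\varepsilon_t^2+\lambda+\eta|\lambda|+Cs_n .$$
An estimator $\mu$ *attains excess $\lambda$* if for all $\eta,\delta>0$ there is $C$ with $\liminf_n\inf_\Theta\mathbb P(\mathcal E)\ge1-\delta$. It *misses excess $\lambda$* if, for some $\eta>0$ and every $C$, $\inf_\Theta\mathbb P(\mathcal E)\to0$.

**Intuition:** Excess $\lambda$ means unlearning at levels $(\sqrt{\alpha_t^2+\lambda},\sqrt{\varepsilon_t^2+\lambda})$. The margin $\alpha-\varepsilon$ decreases in $\lambda$, so a smaller excess is better.

### 2.2 Stable removal rules

**Definition 2 (Stability).** Replace a uniformly chosen unwanted sample by an independent copy, keeping the other data and the random seed fixed. Let $S'$ be the new output. The rule is *stable* if $|S\triangle S'|=o_P(d/L)$, uniformly over $\Theta$.

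**Remark (Scope).** A stable rule may change polynomially many decisions when one sample changes, and its running time is unrestricted. Random and distance-based removal have $|S\triangle S'|\le2$. So does ranking by any score fitted on separate data.

Low-degree rules are also stable. Suppose $\|F-\mathbf 1_S\|^2=o_P(d/L)$, where $\mathbb E\|F\|^2=O(n)$ and $F$ is a sum of terms that each involve at most $D_0=o(d/L)$ unwanted samples. The Efron–Stein decomposition gives $\mathbb E\|F-F'\|^2\le 2D_0\mathbb E\|F\|^2/n=o(d/L)$.

## 3 Results: feasible regions

**Proposition 1 (Finite-sample Pareto frontier).** *The estimator $m_t$ attains excess $0$. Every estimator, whether or not it comes from removal, misses every negative excess with $|\lambda|\gg s_n$.*

So $\{(\alpha_t,\varepsilon_t):t\ge0\}$ is the finite-sample form of the line $\alpha=\Delta+\varepsilon$. To describe when removal reaches it, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set
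$$\psi_t(\kappa)=\varphi(\Phi^{-1}(\kappa))-\Delta\,(\kappa+t(\beta+\kappa)).$$

**Theorem 2 (Feasible region of unrestricted removal).**

1. *If $\psi_t(\kappa)<0$, every removal rule misses every excess $\lambda=o(1)$.*
2. *If $\psi_t(\kappa)>0$ and $d\ll n/\log n$, some removal rule attains excess $0$.*
3. *If $\kappa>0$ and $d\gg n/\log n$, every removal rule misses excess $0$.*

**Interpretation of the result:** Selection can shift the sum of the kept samples by about $n\varphi(\Phi^{-1}(\kappa))$ in any one direction. The sign of $\psi_t$ says whether this covers the required shift. The noise in the other $d-1$ directions must also cancel, and the rule in part 2 arranges this by exhaustive search.

## 4 Algorithms and information-computation gaps

The algorithmic frontier is described by
$$R_*=\frac{d}{\sqrt{8L}},\qquad \Lambda=\frac{R_*^2}{N^2}=\frac{d^2}{8N^2\log(n/d)} .$$
For weights $\omega\in[0,1]^n$, define the *residual*
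$$r(\omega)=\sum_i\omega_i(x_i-\hat\nu_1)+tND=\sum_i(\omega_i+c)(x_i-\hat\nu_1),\qquad c=\frac{tN}{n}.\tag{1}$$
Then $r(\mathbf 1_S)=N(\mu-m_t)$.

### 4.1 Balanced removal

Put $J=\lceil(\log L)^3\rceil$, $n'=\lfloor n/L\rfloor$, $f=\lceil d/L^3\rceil$, $M_0=\lceil dL^4\rceil$ and $R_0=dL^2$. For $1\le j\le J$, put
$$M_j=\Big\lceil\frac{R_{j-1}}{\sqrt{2L}\,\log L}\Big\rceil,\qquad R_j^2=(R_{j-1}-a_j)^2+M_jd,\qquad w_j=\frac{f}{M_jL},$$
where $a_j$ is the expected sum of the $M_j$ largest among $n'$ independent standard normals. Split $[n]$ into reserves $B_0,\dots,B_J$ of size $n'$ and a main block $B_*$.

**Algorithm (Balanced removal).** Start with weight $M_j/n'$ on each point of $B_j$. Draw independent uniform variables $W_i,U_i\in[0,1]$.

1. Let $\rho(z)$ be the residual with weights $z$ on $B_*$. Over $z\in[0,1]^{B_*}$ making the total weight $k$, minimize
$$\Gamma(z)=\frac{\|\rho(z)\|^2}{2\sqrt n}+\frac{d}{2n}\|z\|^2-\sum_iW_iz_i .$$
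2. Keep $i\in B_*$ if $U_i\le z_i$. Keep the first $M_0'$ points of $B_0$, where $M_0'$ restores the total weight to $k$. Call the resulting residual $r_0$.
3. For $j=1,\dots,J$, give $i\in B_j$ the score $y_i=-\langle x_i,r_{j-1}\rangle/\|r_{j-1}\|$. Replace the weights on $B_j$ by the Euclidean projection of $y/w_j$ onto $\{z\in[0,1]^{B_j}:\sum z_i=M_j\}$. Call the new residual $r_j$.
4. In each $B_j$ with $j\ge1$, keep the $M_j$ points with the largest scores.

If a step is infeasible, which has vanishing probability, keep the first $k$ samples. The rule solves one convex quadratic program and sorts $J$ lists. It does not use $\Delta$.

**Theorem 3 (Balanced removal).** *If $\psi_t(\kappa)>0$, balanced removal is stable and attains excess $\Lambda$.*

### 4.2 A matching barrier

**Theorem 4 (Frontier of stable rules).** *Suppose $\kappa>0$ and $\Lambda\gg s_n$. For every fixed $\eta_0\in(0,1)$, every stable rule misses every excess $\lambda\in[0,(1-\eta_0)\Lambda]$.*

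**Remark (Intuition).** Adding a noise vector $g$ to the residual changes $\|r\|^2$ by about $d+2\langle r,g\rangle$. The best available samples have $\langle r,g\rangle\approx-\sqrt{2L}\,\|r\|$, and the two terms balance at $\|r\|=R_*$. Below this radius, almost every single change increases the error. We show that such solutions are too rigid to follow the data under resampling.

**Corollary 5 (Information-computation gap).** *Let $d_0=(n\log n)^{2/3}$, and let $d_t=n^{3/4}\sqrt{\log n}$ for $t>0$. Suppose $\psi_t(\kappa)>0$.*

1. *If $d=O(d_t)$, a stable polynomial-time rule attains excess $0$.*
2. *If $d_t\ll d\ll n/\log n$, some rule attains excess $0$, but every stable rule misses it.*

*Proof.* The ratio $\Lambda/s_n$ has order $d^{3/2}/(nL)$ for $t=0$ and $d^2/(n^{3/2}L)$ for $t>0$. It is bounded if $d=O(d_t)$, and then attaining excess $\Lambda$ is the same as attaining excess $0$. It diverges if $d\gg d_t$. Apply Theorems 2–4. ∎

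**Remark (The gap in deletions).** Let $\kappa_*\in(0,1)$ solve $\varphi(\Phi^{-1}(\kappa))=\Delta\kappa$. The infimal fraction of the unwanted domain that must be deleted to match the guarantee of full removal is as follows.

| Dimension | All rules | Stable rules |
|---|---|---|
| $d=O((n\log n)^{2/3})$ | $1-\kappa_*$ | $1-\kappa_*$ |
| $(n\log n)^{2/3}\ll d\ll n/\log n$ | $1-\kappa_*$ | $1$ |
| $d\gg n/\log n$ | $1$ | $1$ |

For $\Delta=0.19$, deleting $10\%$ suffices in the middle row, while a stable rule fails even after deleting $99\%$. The ratio of the two budgets is unbounded as $\Delta\to0$.

## 5 Conclusion and future directions

In the Gaussian model the three causes of the shortfall are now separated. Estimation moves the frontier to $(\alpha_t,\varepsilon_t)$, the budget imposes $\psi_t(\kappa)\ge0$, and stability costs a further $\Lambda$.

Two limits should be kept in mind. First, $\Lambda$ is of lower order than $\varepsilon_t^2$. It matters when one wants the guarantee of full removal at the precision of its own confidence bounds. Second, Theorem 4 is unconditional but covers only stable rules. We do not prove hardness for all polynomial-time algorithms, and the lattice reduction of [4] applies only at much smaller residuals. Such a reduction, and an extension to nonlinear learners, are natural next steps.

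## A Appendix: from unlearning to the residual

We use four standard facts.

- **Gaussian concentration.** A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by $u$, in a given direction, with probability at most $e^{-u^2/2}$.
- **Gordon's bounds.** A $d\times m$ standard Gaussian matrix has $\mathbb Es_{\max}\le\sqrt d+\sqrt m$ and, if $m\le d$, $\mathbb Es_{\min}\ge\sqrt d-\sqrt m$.
- **Relative Vapnik–Chervonenkis inequality.** Consider a class of VC dimension $O(d)$ whose sets have probability at most $d/n$. Whp every set contains $O(dL)$ of $n$ IID points.
- **Order statistics.** The $k$ smallest of $n$ standard normals have expected sum $-n\varphi(\Phi^{-1}(\kappa))+o(n)$. If $1\ll M\ll n'$, the $M$ largest of $n'$ have expected sum $(1+o(1))M\sqrt{2\log(n'/M)}$.

Write $h=\mu-m_t$ and $\hat D=D/\|D\|$.

**Lemma 6 (Reduction).**

1. *There are priors on $\Theta$ under which every estimator satisfies, on $\mathcal E(\lambda,\eta,C)$,*
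$$(1-o_P(1))\|h\|^2\le\lambda+(1+2t+o_P(1))\,\eta|\lambda|+O_P(s_n).$$
2. *Suppose $\mu$ is equivariant under rigid motions, $\|h\|=O_P(\varepsilon_t)$ and $\langle h,\hat D\rangle=O_P(n^{-1/2})$. Then, uniformly on $\Theta$,*
$$\|\mu-\nu_1\|^2=\varepsilon_t^2+\|h\|^2+O_P(s_n),\qquad \|\mu-\mu_1\|^2=\alpha_t^2+\|h\|^2+O_P(n^{-1/2}).$$

*Proof.* Let $\xi_1=\hat\mu_1-\mu_1$ and $\xi_2=\hat\nu_1-\nu_1$. The noise in $m_t$ is $(1+t)\xi_2-t\xi_1\sim N(0,v_tI)$. Computing means and variances gives
$$\|m_t-\nu_1\|^2=\varepsilon_t^2+O_P(s_n),\qquad\|m_t-\mu_1\|^2=\alpha_t^2+O_P(n^{-1/2}).$$

Draw $\mu_1-\nu_1$ uniformly from the sphere of radius $\Delta$, and draw $\nu_1$ independently from a centered isotropic Gaussian. Take its variance so large that $\hat\nu_1$ can be coupled whp with a vector independent of $(\mu_1-\nu_1,\xi_1,\xi_2)$. The data consist of $\hat\nu_1$, $D$ and the centered samples, and the centered samples are independent of all these vectors. So in the coupled model, given the data and the seed, the law of each $\xi_i$ is invariant under orthogonal maps fixing $D$.

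Let $\perp$ denote the component orthogonal to $D$. Since $\mathbb E\|\xi_i\|^2=O(d/n)$, the invariance gives $\langle h,\xi_i^\perp\rangle=O_P(\|h\|/\sqrt n)$. The points $m_t,\hat\nu_1,\hat\mu_1$ are collinear, so $(\nu_1-m_t)^\perp=-\xi_2^\perp$ and $(\mu_1-m_t)^\perp=-\xi_1^\perp$. With $a=\langle\nu_1-m_t,\hat D\rangle$ and $b=\langle\mu_1-m_t,\hat D\rangle$, we obtain
$$\begin{aligned}\|\mu-\nu_1\|^2-\varepsilon_t^2&=\|h\|^2-2a\langle h,\hat D\rangle+O_P(s_n+\|h\|/\sqrt n),\\ \|\mu-\mu_1\|^2-\alpha_t^2&=\|h\|^2-2b\langle h,\hat D\rangle+O_P((1+\|h\|)/\sqrt n).\end{aligned}\tag{2}$$
Here $a=t\Delta+O_P(\sqrt{d/n})=O_P(\varepsilon_t)$ and $b-a=\Delta+o_P(1)$. For an equivariant estimator, the joint law of the quantities in part 2 does not depend on the parameter. So (2) proves part 2.

For part 1, note that
$$a\|D\|=t\|D\|^2+\|\xi_2\|^2-\langle\xi_2,\mu_1-\nu_1+\xi_1\rangle\ge-O_P(n^{-1/2}).$$
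Hence (2) remains true with $a_+=\max(a,0)$ in place of $a$. Put $t'=a_+/(b-a_+)$. Then $t'\ge0$ whp, $t'=t+o_P(1)$ and $t'=O_P(\varepsilon_t)$.

Take $1+t'$ times the first line of (2), minus $t'$ times the second. The terms in $\langle h,\hat D\rangle$ cancel, and on $\mathcal E$ we get
$$\|h\|^2\le\lambda+(1+2t')\eta|\lambda|+O_P(s_n+\|h\|/\sqrt n).$$
Finally, $\|h\|/\sqrt n\le s_n+\|h\|^2/(ns_n)$ and $ns_n\to\infty$. ∎

**Proof of Proposition 1.** Part 2 with $h=0$ gives the first claim. For the second, take $\eta<1/(2+4t)$. The right side of part 1 is then negative whp. So the prior probability of $\mathcal E$ tends to zero, and so does $\inf_\Theta\mathbb P(\mathcal E)$. ∎

**Proof of Theorem 2, parts 1 and 3.** Let $u=(\mu_1-\nu_1)/\Delta$. Simultaneously for all $S$,
$$\langle r(\mathbf 1_S),u\rangle=\sum_{i\in S}\langle x_i-\mu_1,u\rangle+(k+tN)\Delta+o_P(n)\ge-n\psi_t(\kappa)-o_P(n).$$
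If $\psi_t(\kappa)<0$, then $\|h\|$ is whp bounded away from zero, and Lemma 6 gives part 1.

For part 3, Lemma 6 shows that $\mathcal E(0,\eta,C)$ forces $\|r(\mathbf 1_S)\|^2\le n^{3/2}\log n$, outside an event of vanishing probability. Fix $S$ and condition on the parameters and the retained data. By (1), the projection of $r(\mathbf 1_S)$ onto $(\mu_1-\hat\nu_1)^\perp$ is a centered isotropic Gaussian with variance at least $k$. The bound $\mathbb P(\chi^2_p\le xp)\le(ex)^{p/2}$ shows that it is this short with probability at most $n^{-d/5}$. Since $2^nn^{-d/5}\to0$, whp no $S$ works. ∎

## B Appendix: the barrier for stable rules

The notation introduced in this appendix is local to it.

**Proposition 7.** *Suppose a rule receives $n$ IID samples and an independent seed, and sample $i$ determines a vector $g_i\sim N(0,I_d)$. Suppose it outputs $S$ with $|S|/n\to\kappa>0$, and that replacing a random sample changes $S$ in $o_P(d/L)$ places. Let $c$ be identically zero or tend to a positive limit. Then, for every $\eta\in(0,1)$,*
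$$\mathbb P\Big(\Big\|\sum_i(\mathbf 1_S(i)+c)g_i\Big\|\le(1-\eta)R_*\Big)\to0 .$$

**Proof of Theorem 4.** Take the tolerance in Definition 1 below $\eta_0/(4+8t)$. By Lemma 6, outside an event of vanishing probability, $\mathcal E$ implies $\|r(\mathbf 1_S)\|\le(1-\eta_0/4)R_*$.

Fix any sequence of parameters, and treat the retained data as part of the seed. Express $x_i-\mu_1$ in an orthonormal basis whose first vector is parallel to $\mu_1-\hat\nu_1$, and let $g_i$ be the last $d-1$ coordinates. By (1), $\|\sum_i(\mathbf 1_S(i)+c)g_i\|\le\|r(\mathbf 1_S)\|$. Replacing $d$ by $d-1$ changes $R_*$ by a factor $1+o(1)$, so Proposition 7 applies. Its conclusion holds along every parameter sequence, hence also under the prior. ∎

We now prove Proposition 7. Put $\ell=d/L$ and $\theta=1-\eta/3$.

### B.1 A doubled sample and its relaxation

If $c=0$, let $B=1$. Otherwise fix an integer $B$ with $2Bc^2\ge1$ for large $n$. Split $[n]$ into $m=\lfloor n/B\rfloor$ blocks of sizes between $B$ and $2B$, and draw two independent copies of each block of samples. Each $\omega\in\{0,1\}^m$ selects a dataset. Let $A$ be the $d\times2n$ matrix of all the vectors $g/\sqrt d$. For a set $H$ of blocks, $A_H$ contains the columns of both copies of those blocks.

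For block $j$, let
$$Q_j=\{(x+c\mathbf 1,0)\}\cup\{(0,x+c\mathbf 1)\},$$
where $x$ ranges over the binary vectors on the block. This set has bounded diameter, and its points are at mutual distance at least $1$. Put $Q=\prod_jQ_j$. The output of the rule on dataset $\omega$ defines a point $q(\omega)\in Q$, and a nonzero $q_j(\omega)$ determines $\omega_j$.

Call $y\in\mathbb R^d$ *short* if $\|y\|^2\le(1-\eta)^2\ell/8$. The event in Proposition 7 says that $Aq(\omega)$ is short.

**Lemma 8.** *Fix $K\ge1$ and put $\sigma_K=3+\sqrt{2K}$. There is $b=b(K,\eta)$ such that whp, for all sets $H$ of at most $\lceil K\ell\rceil$ blocks, $\|A_H\|\le\sigma_K$ and $A_H^\top A_H$ has fewer than $b$ eigenvalues below $1-\eta/8$.*

*Proof.* There are $e^{(K+o(1))d}$ such sets, and each $A_H$ has $o(d)$ columns. For one $H$, the norm bound fails with probability at most $e^{-(1+\sqrt{2K})^2d/2}$.

The square root of the sum of the $b$ smallest eigenvalues is $\min_U\|A_HU\|_F$, over orthonormal $b$-frames $U$. This is a $d^{-1/2}$-Lipschitz function of the Gaussian entries, with mean at least $(1-o(1))\sqrt b$. It is below $\sqrt{b(1-\eta/8)}$ with probability at most $e^{-bd\eta^2/600}$. Take $b>700K/\eta^2$ and apply a union bound. ∎

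We use this lemma for finitely many values of $K$, and work on the event $\mathcal U$ where all its conclusions hold. Call block $j$ *exceptional for $y$* if $2\|A_j^\top y\|\ge1-2\eta/3$. With $K_0=50/\eta^2$,
$$\text{a short } y \text{ has fewer than } K_0\ell \text{ exceptional blocks.}\tag{3}$$
Indeed, otherwise $\sqrt{K_0}\,(1-2\eta/3)/2\le\sigma_{K_0}(1-\eta)/\sqrt8$. This gives $\sqrt{50}/6\le3/\sqrt8$, which is false. This step is where the constant in $R_*$ enters.

For $z$ in the convex hull of $Q_j$, let $\Psi_j(z)$ be the minimum of $\mathbb E\|X\|^2$ over $Q_j$-valued $X$ with mean $z$. Set $\Psi_j=\infty$ elsewhere. The function $\Psi=\sum_j\Psi_j$ is convex. The function $V(z)=\Psi(z)-\|z\|^2$ vanishes on $Q$ and is at least $\sum_j\operatorname{dist}(z_j,Q_j)^2$.

The inclusion $2z_j+u\in\partial\Psi_j(z_j)$ holds exactly when $z_j$ is a convex combination of minimizers of $\|q\|^2-\langle2z_j+u,q\rangle$ over $Q_j$. These minimizers are the points of $Q_j$ nearest to $z_j+u/2$. Since $Q_j$ is $1$-separated,
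$$z_j\in Q_j,\ \|u\|\le1\ \Longrightarrow\ 2z_j+u\in\partial\Psi_j(z_j),\tag{4}$$
$$2z_j+u\in\partial\Psi_j(z_j),\ \ 2\operatorname{dist}(z_j,Q_j)+\|u\|<1\ \Longrightarrow\ z_j\in Q_j.\tag{5}$$

Our potential is $F(z)=\|Az\|^2+\theta V(z)$. Call a pair $(z,y)$ *$\zeta$-critical* if $y$ is short, $V(z)\le\ell$, $\|y-Az\|\le\zeta\sqrt\ell$, and
$$2\theta z-2A^\top y+w\in\theta\,\partial\Psi(z)\quad\text{for some } w \text{ with } \|w\|\le\zeta\sqrt\ell .$$
The distance between two pairs is $\max(\|z-z'\|,\|y-y'\|)/\sqrt\ell$.

### B.2 Critical pairs have few neighbors

**Lemma 9.** *There are $N_0,\delta,\zeta>0$, depending only on $\eta$, with the following property on $\mathcal U$. Within distance $\delta$ of a $\zeta$-critical pair, any family of $\zeta$-critical pairs with mutual distances above $\delta/4$ has at most $N_0$ members.*

*Proof.* Put $K_1=K_0+10^4/\eta^2+1$, $\sigma=\sigma_{K_1}$, $b=b(K_1,\eta)$ and
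$$N_0=\big\lceil(1+16\sigma\sqrt{8/\eta})^b\big\rceil .$$
We choose $\delta$ below, and set $\zeta=\eta\delta/(300\sigma^2)$. Suppose there is a family of $N_0+1$ pairs around $(z,y)$.

*The family varies on few blocks.* Let $E$ consist of the blocks that are exceptional for $y$ or have $\operatorname{dist}(z_j,Q_j)\ge\eta/100$. By (3) and $V(z)\le\ell$, we have $|E|\le(K_1-1)\ell$.

For a member $(z',y')$ with error vector $w'$, let $P'$ consist of the blocks where one of
$$\|z_j'-z_j\|,\qquad\|w_j'\|,\qquad\|A_j^\top(y'-y)\|$$
is at least $\eta/100$. For small $\delta$ we have $|P'|=O(\delta^2\ell/\eta^2)$, using Lemma 8 with $K=1$ for the third quantity. Choose $\delta$ so that $|P'|\le\ell/(N_0+1)$.

For $j\notin E\cup P'$, apply (5) to $z_j'$ with $u=(w_j'-2A_j^\top y')/\theta$. Its hypothesis holds because
$$2\operatorname{dist}(z'_j,Q_j)+\|u\|<0.04\eta+\frac{1-2\eta/3+0.03\eta}{1-\eta/3}<1 .$$
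So $z_j'$ is the unique point of $Q_j$ within $\eta/100$ of $z_j$. All members therefore agree outside one set $H$ of at most $K_1\ell$ blocks.

*Differences are contracted by $A$.* For two members put $v=z'-z''$, which is supported on $H$. Since $\|y'-y''\|\le\sigma\|v\|+2\zeta\sqrt\ell$, their separation gives $\|v\|\ge\delta\sqrt\ell/(8\sigma)$. Monotonicity of $\partial\Psi$ gives
$$\langle y'-y'',Av\rangle\le\theta\|v\|^2+\zeta\sqrt\ell\,\|v\|.$$
Hence
$$\|Av\|^2\le\theta\|v\|^2+(1+2\sigma)\zeta\sqrt\ell\,\|v\|\le(1-\eta/4)\|v\|^2 .$$

*Few directions are contracted.* Let $\Pi$ project onto the eigenvectors of $A_H^\top A_H$ with eigenvalue below $1-\eta/8$. Its rank is less than $b$. From $\|Av\|^2\ge(1-\eta/8)(\|v\|^2-\|\Pi v\|^2)$ we get $\|\Pi v\|^2\ge\eta\|v\|^2/8$.

The points $\Pi(z'-z)$ thus lie in a ball of radius $\delta\sqrt\ell$, and their mutual distances are at least $\sqrt{\eta/8}\,\delta\sqrt\ell/(8\sigma)$. A volume comparison allows at most $N_0$ such points, a contradiction. ∎

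### B.3 Solutions can be moved to critical pairs

**Lemma 10.** *There are constants $l_*$ and $C$ such that, on $\mathcal U$, there are maps $\pi_0,\dots,\pi_{l_*}$ from $\{q\in Q:Aq\text{ short}\}$ to pairs with these properties.*

1. *For each $q$, some $\pi_l(q)$ is $\zeta$-critical.*
2. *The first component of $\pi_l(q)$ is within $C\sqrt\ell$ of $q$.*
3. *If $q,q'$ differ on $s\le\ell$ blocks, then $\pi_l(q)$ and $\pi_l(q')$ are within distance $C\sqrt{s/\ell}$.*

*Proof.* Run proximal gradient descent on $F$ from $z^0=q$, with steps $\tau_l=1/(2\sigma_{(l+1)K_0}^2)$:
$$z^{l+1}=\arg\min_z\Big\{\theta\Psi(z)+\langle2A^\top Az^l-2\theta z^l,z\rangle+\frac{\|z-z^l\|^2}{2\tau_l}\Big\}.$$
Set $\pi_l(q)=(z^{l+1},Az^l)$ and $v_l=z^{l+1}-z^l$.

We claim inductively that $F(z^l)\le F(q)$ and that at most $lK_0\ell$ blocks have moved in the first $l$ steps. The first assertion makes $Az^l$ short. By (4), a block that has not yet moved stays fixed unless it is exceptional for $Az^l$. By (3), at most $(l+1)K_0\ell$ blocks have moved after the next step. Hence $\|Av_l\|^2\le\|v_l\|^2/(2\tau_l)$. Strong convexity of the proximal objective now gives
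$$F(z^{l+1})-F(z^l)\le-\frac{\|v_l\|^2}{\tau_l}+\|Av_l\|^2\le-\frac{\|v_l\|^2}{2\tau_l}.$$
This completes the induction, and shows that $\sum_l\|v_l\|^2/\tau_l\le2F(q)\le\ell/4$.

Since $\tau_l\asymp1/(l+1)$, there is a constant $l_*$ with $\sum_{l\le l_*}\tau_l\ge\zeta^{-2}$. Then some $l\le l_*$ has $\|v_l\|/\tau_l\le\zeta\sqrt\ell/2$. For this $l$, the optimality condition for $z^{l+1}$ is the required inclusion, with $w=-(2\theta+1/\tau_l)v_l$. Both $\|w\|$ and $\|Av_l\|$ are at most $2\|v_l\|/\tau_l$, and $V(z^{l+1})\le F(q)/\theta\le\ell$. This proves part 1. Part 2 follows from Cauchy–Schwarz.

For part 3, the two trajectories agree outside a set of at most $(1+2(l_*+1)K_0)\ell$ blocks. On this set $A$ has bounded norm. The proximal map acts blockwise and is $1$-Lipschitz. So each step multiplies the distance by at most a constant, and initially $\|q-q'\|=O(\sqrt s)$. ∎

### B.4 Proof of Proposition 7

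Suppose the probability stays above a positive constant along a subsequence. Let $\omega$ be uniform. By Lemma 10, there are $p_0>0$ and an index $l$ such that, with probability at least $p_0$, the following all hold: $\mathcal U$ occurs, $Aq(\omega)$ is short, and $\pi_l(q(\omega))$ is $\zeta$-critical. Call such an $\omega$ *good*.

**Many walks are good.** Fix a large constant $a$. Let $P$ be the Markov kernel on $\{0,1\}^m$ that redraws each coordinate independently with probability $a/m$. It is symmetric and positive semidefinite. Call a step $(\omega,\omega')$ *good* if both ends are good and their critical pairs are within distance $\delta/4$.

Both ends are good with probability at least $p_0^2$, by positive semidefiniteness and Jensen's inequality. A step replaces $O_P(1)$ samples, and each index is replaced with probability $O(1/n)$, independently of the data. Replace these samples one at a time. Stability and a union bound show that $q(\omega)$ and $q(\omega')$ differ on $o_P(\ell)$ blocks. By Lemma 10, a step is therefore good with probability at least $p_0^2/2$ for large $n$.

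Fix a doubled sample in $\mathcal U$, and a seed, for which this bound holds conditionally. Let $P_{\rm g}$ be the symmetric kernel obtained by restricting $P$ to good steps. Choose an even $T\in[m/a,2m/a]$. Jensen's inequality for the spectral measure shows that a stationary walk $\omega^0,\dots,\omega^T$ has only good steps with probability
$$\langle1,P_{\rm g}^T1\rangle\ge\langle1,P_{\rm g}1\rangle^T\ge(p_0^2/2)^T.\tag{6}$$

**Few walks are good.** Take a maximal family of $\zeta$-critical pairs with mutual distances above $\delta/4$. Label each good $\omega$ by a member within $\delta/4$ of its critical pair. Along a good step the label moves by less than $\delta$. By Lemma 9, given $\omega^0$, a good walk has at most $N_0^T$ possible final labels.

Fix a label and a good $\omega^*$ that carries it. By Lemma 10, every $\omega$ with this label has $\|q(\omega)-q(\omega^*)\|^2=O(\ell)$. So the two outputs differ on $o(m)$ blocks. At least $|S|/(2B)$ blocks of $q(\omega^*)$ are nonzero, and $\omega$ must agree with $\omega^*$ on all but $o(m)$ of them.

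Given $\omega^0$, the coordinates of $\omega^T$ are independent. Each has been redrawn with probability at least $1-1/e$, so it takes a prescribed value with probability at most $0.7$. Hence $\omega^T$ carries the fixed label with probability at most $e^{-c_0m}$, where $c_0>0$ does not depend on $a$.

Combining this with (6) gives
$$e^{c_0m}\le(2N_0/p_0^2)^{2m/a},$$
which is false for large $a$. ∎

## C Appendix: analysis of balanced removal

Let $G$ have columns $g_i=x_i-\mu_1$. Gordon's bound, concentration and a union bound give, whp,
$$\|G\|\le2\sqrt n,\qquad\|G_H\|^2\le C(d+L|H|)\quad\text{for all }H\subseteq[n].\tag{7}$$
The reserves have total size $o(n)$.

### C.1 The residual

We prove that the final residual $r=r(\mathbf 1_S)$ satisfies
$$\|r\|=(1+o_P(1))R_*,\qquad\langle r,\hat D\rangle=O_P(\sqrt n).\tag{8}$$
The rule is equivariant, so (8) and Lemma 6 show that it attains excess $\Lambda$.

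**The schedule.** Let $\gamma=1/\log L$. While $R_*/2\le R_{j-1}\le R_0$, we have $\log(n'/M_j)=L-O(\log L)$. Hence $a_j=(1+o(1))\gamma R_{j-1}$ and $M_jd=(2+o(1))\gamma R_{j-1}R_*$. Therefore, uniformly in $j$,
$$R_j-R_*=(1-\gamma)(R_{j-1}-R_*)+o(\gamma R_{j-1}).$$
So $R_j$ stays in this range. Since $(1-\gamma/2)^JR_0=o(R_*)$, we get $R_J=(1+o(1))R_*$. Also $f\ll M_j\le M_0$.

**Step 1.** Uniformly over feasible $z$,
$$\rho(z)=\sum_{i\in B_*}z_ig_i+(k+tN)(\mu_1-\nu_1)+o_P(n).$$
For a fixed unit vector $u$, the minimum of $\sum z_i\langle g_i,u\rangle$ over feasible $z$ has mean $-n\varphi(\Phi^{-1}(\kappa))+o(n)$ and is $\sqrt n$-Lipschitz in $G$. By (7), it is $2n$-Lipschitz in $u$. As $d=o(n)$, concentration on a net of size $e^{O(d)}$ makes the estimate uniform in $u$. So whp every unit $u$ admits a feasible $\tilde z$ with $\langle\rho(\tilde z),u\rangle\le-n\psi_t(\kappa)/2$.

Let $z$ be the minimizer of $\Gamma$, and take $u$ in the direction of $\rho(z)$. The inequality $\langle\nabla\Gamma(z),\tilde z-z\rangle\ge0$ gives $\|\rho(z)\|\sqrt n\,\psi_t(\kappa)/2\le n$. Thus $\|\rho(z)\|=O(\sqrt n)$ whp.

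By the optimality conditions, every $i$ with $0<z_i<1$ satisfies
$$W_i-\langle x_i,\rho(z)\rangle/\sqrt n-\tau\in(0,d/n)$$
for a common $\tau$. These points $(x_i,W_i)$ lie in a slab of probability at most $d/n$. Slabs have VC dimension $O(d)$, so whp $z$ has $O(dL)$ fractional coordinates.

**Step 2.** Rounding changes the residual by a centered vector with conditional mean square $O_P(d^2L)$. By (7), its component along $\hat D$ has conditional variance $O_P(n)$. Moreover $M_0'-M_0=O_P(\sqrt{dL})$.

So far, the rule and $\hat D$ depend on each reserve $B_j$ only through its mean $\bar x_j$. The choice in $B_0$ adds $(M_0'-M_0)(\bar x_0-\hat\nu_1)$, which has norm $O_P(\sqrt{dL})$. It also adds a conditionally centered Gaussian vector with covariance $M_0'(1-M_0'/n')I=(dL^4+o_P(d))I$. Consequently,
$$\|r_0\|=R_0+O_P(d/L),\qquad\langle r_0,\hat D\rangle=O_P(\sqrt n).\tag{9}$$

**Step 3.** Consider round $j$, and write $M=M_j$, $w=w_j$ and $u=-r_{j-1}/\|r_{j-1}\|$. The centered points of $B_j$ are independent of the past, and the projection ignores a common shift of the scores. We may therefore write
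$$r_j=r_{j-1}+\sum_{i\in B_j}(z_i-M/n')\tilde g_i,\qquad y_i=\langle\tilde g_i,u\rangle,$$
with fresh standard Gaussian vectors $\tilde g_i$. The projection $z_i$ equals $(y_i-\tau)/w$ clipped to $[0,1]$, for some $\tau$.

Let $y_{(1)}\ge y_{(2)}\ge\cdots$ be the ordered scores. The values $\Phi(-y_{(i)})$ are uniform order statistics, so they are ratios of sums of exponentials. With probability $1-e^{-\Omega(f)}$, they grow by a factor of at least $1+f/(2M)$ from rank $M-f$ to $M$, and again from rank $M$ to $M+f$. With the same probability these scores lie in $[0,2\sqrt L]$, where $\log\Phi(-y)$ has derivative $O(\sqrt L)$. Hence both score gaps exceed $w$. Since $\sum z_i=M$, at most $2f$ weights are fractional. All other weights agree with the decisions of Step 4.

The increment along $u$ differs from $\sum_{i\le M}y_{(i)}-M\bar y$ by at most $2fw\le f$. By concentration it equals $a_j+O(f)$. Given the scores, the increment orthogonal to $u$ is isotropic Gaussian with variance $\|z\|^2-M^2/n'=M-O(f)$. Its norm is therefore $\sqrt{Md}+O(\sqrt{fd})$. These estimates fail with probability $O(1/n)$.

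The map $(x,y)\mapsto\sqrt{x^2+y^2}$ is $1$-Lipschitz, so the errors of the rounds add. With (9), uniformly in $j$,
$$\|r_j\|=R_j+O_P(d/L)+O(J\sqrt{fd})=R_j+o_P(R_*).$$

**Step 4.** This step changes at most $2fJ$ weights and preserves their sum. By (7), it moves the residual by $O(\sqrt{dfJ})=o(R_*)$. This proves the first part of (8).

Given $r_0$ and $\hat D$, the law of $r$ is invariant under orthogonal maps fixing $r_0$, because the centered reserves are isotropic. Hence
$$|\langle r,\hat D\rangle|\le\frac{\|r\|}{\|r_0\|}\,|\langle r_0,\hat D\rangle|+O_P\Big(\frac{\|r\|}{\sqrt d}\Big)=O_P(\sqrt n).\tag{10}$$
This completes the proof of (8).

### C.2 Stability

Replace a random sample $x_I$ by $x_I'$, and mark the second run with primes. Whp $I\in B_*$ and both runs satisfy the estimates above.

**Steps 1 and 2.** For every $z$, we have $\rho'(z)-\rho(z)=(z_I+c)(g_I'-g_I)$. The minimizer $z$ of $\Gamma$ does not depend on $I$ or $g_I'$. By (7), $\sum_i\langle\rho(z),g_i\rangle^2=O(n^2)$, so $\langle\rho(z),g_I'-g_I\rangle=O_P(\sqrt n)$. It follows that
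$$\Gamma'(z)-\Gamma(z)=O_P(1+d/\sqrt n)=O_P(d/\sqrt n).$$
By symmetry, $\Gamma(z')-\Gamma'(z')$ obeys the same bound. By strong convexity, the sum of these two differences is at least $(d/n)\|z-z'\|^2$. So $\|z-z'\|^2=O_P(\sqrt n)$.

Only $O(dL)$ coordinates are fractional in either run. Since $d\ge n^{0.6}$,
$$\|z-z'\|_1=O_P(\sqrt{dL}\,n^{1/4}+\sqrt n)=o_P(d^{0.92}).$$
The two runs share the $U_i$, so whp at most $d^{0.92}$ decisions differ in $B_*\cup B_0$. By (7), $\|r_0-r_0'\|=O(d^{0.96})$.

**Steps 3 and 4.** Put $e_j=\|r_j-r_j'\|$, and let $v$ be the difference of the weights in round $j$. It has sum zero, and its support has size at most $4f+\|v\|^2$. Projections onto convex sets are firmly nonexpansive, so
$$\|v\|^2\le\langle Gv,u-u'\rangle/w_j .$$
We have $\|u-u'\|\le4e_{j-1}/R_{j-1}$ and $w_jR_{j-1}\ge d/L^4$. With (7), this yields
$$\|v\|\le C(\sqrt d+\sqrt L\,\|v\|)\,L^4e_{j-1}/d .$$
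As long as $e_{j-1}\le d^{0.97}$, we obtain $\|v\|\le CL^4e_{j-1}/\sqrt d\le d^{0.48}$, and then $e_j\le e_{j-1}+\|Gv\|\le CL^4e_{j-1}$. Because $(CL^4)^J=d^{o(1)}$, the condition holds in every round.

The final decisions in $B_j$ differ in at most $4f+\|v\|^2$ places. Therefore, whp,
$$|S\triangle S'|\le d^{0.92}+J(4f+d^{0.96})=o(d/L).$$
This proves Theorem 3. ∎

## D Appendix: exhaustive search reaches the frontier

**Lemma 11.** *Let $G$ be a $d\times m$ standard Gaussian matrix, and let $y$ be fixed. Suppose $\|y\|\le d\le m$, $0<\tau\le d$ and $d\log(1+m/\tau)\le m/4$. With probability at least $1-1/n$,*
$$\min_{\sigma\in\{\pm1\}^m}\|y+G\sigma\|\le2\sqrt{\tau d}+\sqrt2\,\|y\|^2/m+C\sqrt{m\log n}.$$

*Proof.* Let $Z=\sum_\sigma e^{-\|y+G\sigma\|^2/2\tau}$. Let $Z'$ be the same sum restricted to $\|y+G\sigma\|\le2\sqrt{\tau d}$. Under the law tilted by one summand, $y+G\sigma$ is Gaussian with mean $\tau y/(m+\tau)$ and variance at most $\tau$. Its mean square is at most $2\tau d$, so $\mathbb EZ'\ge\mathbb EZ/2$.

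Put $a=m/(m+\tau)$, $b=a\|y\|^2/(m+\tau)$ and $K=d\log(1+m/\tau)$. Let $s$ be the average of $m$ independent uniform signs. A bivariate Gaussian integral gives
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\Big[(1-a^2s^2)^{-d/2}\exp\frac{bs}{1+as}\Big]\le\mathbb E\,e^{Ks^2/2+bs}.$$
Here we used $-\log(1-a^2s^2)\le-s^2\log(1-a^2)\le s^2\log(1+m/\tau)$. With $\xi\sim N(0,1)$ independent of $s$, the right side equals
$$\mathbb E\,e^{(b+\sqrt K\xi)s}\le\mathbb E\,e^{(b+\sqrt K\xi)^2/2m}\le e^{b^2/m}\,\mathbb E\,e^{K\xi^2/m}\le\sqrt2\,e^{b^2/m}.$$
By Cauchy–Schwarz, $\mathbb P(Z'>0)\ge e^{-b^2/m}/6$.

The minimum is $\sqrt m$-Lipschitz in $G$. Concentration of its lower tail bounds its mean by $2\sqrt{\tau d}+\sqrt2\,b+2\sqrt m$. Concentration of its upper tail, with $b\le\|y\|^2/m$, finishes the proof. ∎

**Proof of Theorem 2, part 2.** Put $\gamma_j=2^{-2^j}$ and $m_j=100\cdot2^jd$. Let $j_*$ be the first index with $\gamma_{j_*+1}\le d^{-1/4}$. From the main block, set aside groups of $m_0,\dots,m_{j_*}$ disjoint pairs of samples. This takes $O(d\log d)=o(n)$ samples.

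Give each of them weight $1/2$ and run balanced removal. The analysis in Appendix C.1 is unchanged, and gives $\|r\|=o_P(d)$.

Now keep exactly one sample from each pair, which preserves the total weight. The pair $(i,i')$ adds $\pm(x_i-x_{i'})/\sqrt2$ to $y=\sqrt2\,r$. These differences are standard Gaussian and independent of everything used so far.

Process the groups in order, choosing the signs that minimize $\|y\|$. Suppose $\|y\|\le\gamma_jd$ before group $j$, as holds whp for $j=0$. Apply Lemma 11 with $\tau=\gamma_{j+1}^2d/64$. Its hypothesis holds because
$$\log(1+6400\cdot2^j\cdot2^{4\cdot2^j})\le25\cdot2^j .$$
After the group,
$$\|y\|\le\gamma_{j+1}d/2+O(\sqrt d\,\log n)\le\max(\gamma_{j+1}d,\ d^{3/4}).$$
By induction and a union bound, whp the final residual has norm at most $d^{3/4}$. Hence $\|h\|^2\le d^{3/2}/N^2=o(s_n)$.

The pair differences are isotropic, so (10) still holds. The rule is equivariant, and Lemma 6 shows that it attains excess $0$. ∎
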